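# A short proof of minimax shrinkage results for concave loss

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kubokawa, Marchand and Strawderman (2015) gave two classes of minimax shrinkage estimators of a spherically symmetric location vector under concave loss. We obtain both, with the same shrinkage constants, from one elementary argument. It assumes dimension $p\ge3$, log-convexity of the density generator and of the derivative of the loss, finiteness of a few expectations, and Stein's differential inequality with a monotonicity condition on averages over balls.

*AMS 2000 subject classifications:* Primary 62C20; secondary 62H12.

*Keywords and phrases:* concave loss, log-convexity, minimaxity, spherical symmetry, Stein estimation.

## 1. Introduction

This note gives a short, self-contained proof of the main theorem (Theorem 3.2) of Kubokawa, Marchand and Strawderman (2015), cited below as KMS. The same argument yields their theorem for scale mixtures of normals (Theorem 2.1), which they had to prove separately.

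Let $X$ have density $f(\|x-\theta\|^2)$ on $\mathbb R^p$, $p\ge3$. Let $R(\theta,\delta)$ be the risk of an estimator $\delta$ of $\theta$ under the loss $l(\|d-\theta\|^2)$. Here $l$ is non-negative, non-decreasing and concave on $[0,\infty)$, and differentiable on $(0,\infty)$. Put

$$K=E_0[l'(\|X\|^2)],\qquad f^*=\frac{f\,l'}{K},\qquad a^*=\frac{1}{(p-2)E_0^*[1/\|X\|^2]},$$

where $E^*_\theta$ is expectation under the density $f^*(\|x-\theta\|^2)$. As in KMS, we assume throughout that

$$R(0,X)<\infty,\qquad 0<K<\infty,\qquad E_0^*[1/\|X\|^2]<\infty. \tag{1.1}$$

The ranges of shrinkage constants in KMS are empty for $p\le2$, so taking $p\ge 3$ loses nothing.

Brandwein and Strawderman (1980) used the tangent line of $l$ to reduce this problem to quadratic loss under $f^*$. Brandwein and Strawderman (1991) treated estimators $X+ag(X)$ under a superharmonicity condition, for $a\le(p-2)a^*/p$. KMS reached $a^*$ for a restricted class of $f$ and $l$ by invoking two quadratic-loss theorems: that of Brandwein, Ralescu and Strawderman (1993) for general $g$, and that of Strawderman (1974) for normal mixtures. In later work on balanced losses, Marchand and Strawderman (2019) follow the normal-mixture route, and Hobbad, Marchand and Ouassou (2021) follow the superharmonic one.

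The argument closest to ours is that of Brandwein and Strawderman (1991), as presented in Section 3.1 of their 2012 review. From it we take the use of ball averages, the divergence theorem and the covariance inequality. We replace its superharmonic comparison of spheres with balls by an exact identity, Lemma 2.1. The identity comes from writing a unimodal density as a mixture of uniform densities on balls, a classical device used by Brandwein and Strawderman (1978). With this change, the hypotheses of KMS supply exactly the monotonicity that the covariance inequality needs, and neither quadratic-loss theorem is required.

We first settle the minimaxity of $X$, using a special case of the inequality of Anderson (1955).

**Lemma 1.1.** *Let $u$ and $v$ be non-increasing on $(0,\infty)$, and suppose that*
$$I(d)=\int u(\|x\|^2)\,v(\|x-d\|^2)\,dx$$
*converges absolutely for every $d$. Then $I(d)\ge I(e)$ whenever $\|d\|\le\|e\|$.*

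*Proof.* For $d\ne e$, let $\sigma$ be the reflection that exchanges $d$ and $e$. The origin lies in the closed half-space on the $d$ side of the mirror. Hence the two factors of
$$\big[u(\|x\|^2)-u(\|\sigma x\|^2)\big]\,\big[v(\|x-d\|^2)-v(\|x-e\|^2)\big]$$
are both non-negative on that side and both non-positive on the other. The product integrates to $2I(d)-2I(e)$. □

The next result is classical, as is the method of averaging the risk over a large set (Girshick and Savage, 1951; Kiefer, 1957).

**Theorem 1.1.** *If $f$ is non-increasing, then $X$ is minimax.*

*Proof.* Let $f_m(t)=f(t)1\{t\le m^2\}$, and let $B_n$ be the ball of radius $n$ about $0$. For any estimator $\delta$,
$$\begin{aligned}
\operatorname{vol}(B_{n+m})\sup_\theta R(\theta,\delta)
&\ge\int_{B_n}\int_{\mathbb R^p} l(\|\delta(x)-\theta\|^2)f_m(\|x-\theta\|^2)\,d\theta\,dx\\
&\ge\operatorname{vol}(B_n)\int l(\|z\|^2)f_m(\|z\|^2)\,dz .
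\end{aligned}$$
The first inequality holds because only $\theta\in B_{n+m}$ contributes. The second is Lemma 1.1 with $u=-l$, $v=f_m$, $d=0$ and $e=\delta(x)-x$. For randomized $\delta$, average also over the randomization. Divide by $\operatorname{vol}(B_n)$, let $n\to\infty$, and then let $m\to\infty$. This gives $\sup_\theta R(\theta,\delta)\ge R(0,X)$, which is the constant risk of $X$. □

Section 2 proves the main theorem and determines when the improvement is strict. Section 3 applies it to Baranchik estimators and normal mixtures.

## 2. General Estimators, Distributions, and Losses

One assumption covers both the density and the loss.

**Assumption 1:** $f$ and $l'$ are positive and log-convex on $(0,\infty)$.

Under this assumption $f^*$ is log-convex, so
$$\lambda=-(\log f^*)'$$
is non-increasing (take right derivatives at any corners). Also $\lambda>0$, since otherwise $f^*$ would eventually be non-decreasing and could not generate a density. Thus $f^*$ decreases, necessarily to $0$. The same reasoning applies to $f$, so $X$ is minimax by Theorem 1.1.

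Fix $\theta$, write $E^*=E^*_\theta$, and let $T=\|X-\theta\|^2$. Under $f^*$ the density of $T$ is $c\,t^{p/2-1}f^*(t)$, where $c=\pi^{p/2}/\Gamma(p/2)$. For a non-negative or locally integrable function $q$, define
$$M_q(t)=\frac{1}{c\,t^{p/2-1}}\int_{\|x-\theta\|^2\le t}q(x)\,dx .$$
This is $2t/p$ times the average of $q$ over the ball of radius $\sqrt t$ about $\theta$.

**Lemma 2.1.** *Under Assumption 1, every measurable $q\ge0$ satisfies*
$$E^*[q(X)]=E^*[\lambda(T)M_q(T)].$$
*In particular, $2E^*[\lambda(T)]=1/a^*$.*

*Proof.* Since $f^*(s)=\int_s^\infty\lambda(t)f^*(t)\,dt$, Tonelli's theorem gives
$$\int q(x)f^*(\|x-\theta\|^2)\,dx=\int_0^\infty\lambda(t)f^*(t)\int_{\|x-\theta\|^2\le t}q(x)\,dx\,dt .$$
This is the first claim. For the second, take $q(x)=1/\|x-\theta\|^2$, for which $M_q\equiv2/(p-2)$. □

We use two standard facts.

- *The divergence theorem.* Let $g$ be weakly differentiable, meaning that $g$ and its weak first partial derivatives are locally integrable. For almost every radius, the flux of $g$ out of the ball about $\theta$ equals the integral of $\operatorname{div}g$ over that ball.
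- *The covariance inequality.* If $\lambda$ is non-increasing, $M$ is non-decreasing, and both are non-negative with finite means, then $E[\lambda(T)M(T)]\le E[\lambda(T)]\,E[M(T)]$. This follows from $[\lambda(T)-\lambda(\tilde T)][M(T)-M(\tilde T)]\le0$, where $\tilde T$ is an independent copy of $T$.

We can now prove the main theorem.

**Theorem 2.1.** *Suppose that (1.1) and Assumption 1 hold. Let $g:\mathbb R^p\to\mathbb R^p$ be weakly differentiable, with $E^*_\theta|(X-\theta)'g(X)|<\infty$ for all $\theta$. Suppose that a measurable function $h$ satisfies*

*a. $\operatorname{div}g\le h$ and $\|g\|^2+2h\le0$ almost everywhere;*

*b. for each $\theta$, $\rho^2E[h(\theta+\rho Z)]$ is non-increasing in $\rho>0$, where $Z$ is uniform either on the unit sphere or on the unit ball.*

*Then, for $0<a\le a^*$, the estimator $\delta_a(X)=X+ag(X)$ is minimax, and for every $\theta$,*
$$R(\theta,\delta_a)-R(\theta,X)\le-Ka\Big(1-\frac a{a^*}\Big)E^*[M_{-h}(T)]\le0. \tag{2.1}$$

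*Proof.* Put $M=M_{-h}\ge0$. The ball version of b says that $M$ is non-decreasing. The sphere version implies the same. Indeed, if $\psi(\rho)$ is the function in that version, polar coordinates give $M(\rho^2)=-2\int_0^1s^{p-3}\psi(s\rho)\,ds$.

Given $T=t$, the vector $X$ is uniform on a sphere of area $2c\,t^{(p-1)/2}$, with outward normal $(X-\theta)/\sqrt t$. The divergence theorem and condition a therefore give
$$2E^*[(X-\theta)'g(X)]=E^*[M_{\operatorname{div}g}(T)]\le-E^*[M(T)]. \tag{2.2}$$
In particular, $E^*[M(T)]$ is finite. By condition a, Lemma 2.1 and the covariance inequality,
$$E^*\|g(X)\|^2\le2E^*[\lambda(T)M(T)]\le2E^*[\lambda(T)]\,E^*[M(T)]=\frac{E^*[M(T)]}{a^*}. \tag{2.3}$$
Since $l$ lies below its tangent line at $T$,
$$R(\theta,\delta_a)-R(\theta,X)\le K\,E^*\big[a^2\|g(X)\|^2+2a(X-\theta)'g(X)\big]. \tag{2.4}$$
Substituting (2.2) and (2.3) into (2.4) gives (2.1). As $X$ is minimax, so is $\delta_a$. □

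**Remark 2.1.** Theorem 2.1 contains Theorem 3.2 of KMS. Their Assumptions 1 and 2 require $u/(-u')$ to be non-decreasing for $u=f$ and $u=l'$. As in the proof of their Lemma 3.1, this means that $-u'/u$ is non-increasing, which is log-convexity. Such a $u$ has no zeros unless it vanishes identically, because a convex function cannot tend to $-\infty$ at a finite point. Their conditions on $g$ are a and the sphere version of b. They assume that all expectations are finite, and their range is $0<a\le a^*$.

Domination in the strict sense also requires a smaller risk at some $\theta$. This can be read off the same three inequalities.

**Corollary 2.1.** *In Theorem 2.1, suppose that $g$ is not almost everywhere zero.*

*a. If $a<a^*$, then $R(\theta,\delta_a)<R(\theta,X)$ for every $\theta$.*

*b. If $a=a^*$, the same holds for some $\theta$, except possibly when $X$ is normal, $l'$ is constant, and $\|g\|^2+2\operatorname{div}g=0$ almost everywhere.*

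*Proof.* Since $-h\ge\|g\|^2/2$, we have $M(t)>0$ for large $t$. Part a now follows from (2.1).

For part b, suppose that the risks agree everywhere. Then (2.2)–(2.4) are equalities for every $\theta$. From (2.2) and the first step of (2.3) we get $\operatorname{div}g=h=-\|g\|^2/2$ almost everywhere.

Take $\theta$ to be a Lebesgue point of $h$. Then $M(t)\to0$ as $t\to0$, so $M$ is not constant. If $\lambda$ were also non-constant, $[\lambda(T)-\lambda(\tilde T)][M(T)-M(\tilde T)]$ would be negative for small $T$ and large $\tilde T$, and (2.3) would be strict. So $\lambda$ is constant. The convex functions $\log f$ and $\log l'$ then have an affine sum, so both are affine. Hence $X$ is normal and $l'(t)=Ce^{-\beta t}$ with $\beta\ge0$.

If $\beta>0$, then $l$ is strictly concave. For each $\theta$, equality in (2.4) then forces $a\|g(x)\|^2+2(x-\theta)'g(x)=0$ almost everywhere. Comparing $\theta=0$ with each coordinate vector gives $g=0$ almost everywhere, a contradiction. So $\beta=0$. □

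The exception is real. For $X\sim N_p(\theta,I_p)$ and $l(t)=t$, the estimator $(1-2(p-2)/\|X\|^2)X$ has the same risk as $X$. In such cases, and when $g=0$, the word "dominates" in KMS has to be read as "has risk no larger than".

**Remark 2.2.** The route in KMS goes through the tail integral $F(t)=\int_t^\infty f^*$. A monotone likelihood ratio argument shows that $F/f^*$ is non-decreasing, and the theorem of Brandwein, Ralescu and Strawderman (1993) is then quoted. The shortest proof of that theorem known to us uses the identity of Berger (1975) involving $F/f^*$. It then reweights the radial law by $1/T$, applies the covariance inequality under the new law, and evaluates a moment of $F$.

The proof above needs no tail integral, likelihood ratio argument or reweighting. The covariance inequality is applied directly to $\lambda$, which is monotone by hypothesis, and Lemma 2.1 gives both the quadratic term and the constant $a^*$. Moreover, only ball averages need to be monotone. This is what removes the need for a second proof for normal mixtures.

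## 3. Baranchik Estimators and Scale Mixtures of Normals

Estimators of the type introduced by Baranchik (1970) have the form
$$\delta(X)=\Big(1-\frac{b\,r(\|X\|^2)}{\|X\|^2}\Big)X. \tag{3.1}$$
As in KMS, we suppose that on $(0,\infty)$
$$0\le r\le1,\qquad r(t)\text{ is non-decreasing},\qquad r(t)/t\text{ is non-increasing}. \tag{3.2}$$
Write $q(x)=r(\|x\|^2)/\|x\|^2$. When $p=3$, the sphere version of condition b can fail for $h=-q$. For $r\equiv1$, the average of $q$ is infinite on a sphere through the origin and finite on larger concentric spheres. The ball version always holds, by the scaling argument that Brandwein and Strawderman (2012, Example 3.1) give for $r\equiv1$.

**Lemma 3.1.** *If (3.2) holds and $Z$ is uniform on the unit ball, then $\rho^2E[q(\theta+\rho Z)]$ is non-decreasing in $\rho$.*

*Proof.* The function $q$ is non-increasing in $\|x\|$, and it is locally integrable because $p\ge3$. For $s\ge1$,
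$$s^2E[q(\theta+s\rho Z)]\ge s^2E[q(s\theta+s\rho Z)]\ge E[q(\theta+\rho Z)].$$
The first inequality is Lemma 1.1 with $u(t)=r(t)/t$ and $v(t)=1\{t\le s^2\rho^2\}$. The second holds because $r$ is non-decreasing, so that $s^2q(sx)\ge q(x)$. □

**Theorem 3.1.** *Suppose that (1.1), Assumption 1 and (3.2) hold, and that*
$$0<b\le2/E_0^*[1/\|X\|^2].$$
*Then (3.1) is minimax, and its risk never exceeds that of $X$. If $r\not\equiv0$, its risk is strictly smaller for some $\theta$, except possibly when $X$ is normal, $l'$ is constant, $r\equiv1$, and $b$ is the upper endpoint.*

*Proof.* We apply Theorem 2.1 with
$$g(x)=-2(p-2)q(x)x,\qquad h=-2(p-2)^2q,\qquad a=\frac b{2(p-2)}\le a^*.$$
By (3.2), $0\le r(t)-r(s)\le(t-s)/s$ for $s<t$. So $g$ is locally Lipschitz away from the origin, is $O(\|x\|^{-1})$, and has derivatives that are $O(\|x\|^{-2})$. As $p\ge3$, it is weakly differentiable on $\mathbb R^p$. Almost everywhere,
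$$\operatorname{div}g=h-4(p-2)r'(\|x\|^2)\le h,\qquad\|g\|^2=-2h\,r(\|x\|^2)\le-2h.$$
This is condition a, and Lemma 3.1 gives condition b.

Next, $|(x-\theta)'g(x)|\le2(p-2)(1+\|\theta\|/\|x\|)$. This bound has finite $E^*_\theta$-expectation, since for $\theta\ne0$ the density $f^*(\|x-\theta\|^2)$ is bounded near $x=0$. So Theorem 2.1 applies.

Finally, $\|g\|^2+2\operatorname{div}g=0$ forces $r(1-r)=0$ almost everywhere, and hence $r\equiv0$ or $r\equiv1$ by continuity. Corollary 2.1 gives the last assertion. □

**Remark 3.1.** Theorem 3.1 contains Theorem 2.1 of KMS. There $X\mid V\sim N_p(\theta,VI_p)$, with $E[V]$ and $E[1/V]$ finite, and $l'$ is completely monotone. Thus $f(t)=E[(2\pi V)^{-p/2}e^{-t/(2V)}]$ is a mixture of exponentials. So is $l'$, by Bernstein's theorem that a completely monotone function is the Laplace transform of a positive measure on $[0,\infty)$ (Feller, 1971, Section XIII.4). Non-zero mixtures of exponentials are positive, and they are log-convex by Hölder's inequality. Hence Assumption 1 holds.

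The risk of $X$ is finite because $l(t)\le l(1)+l'(1)t$ and $E[V]<\infty$. The rest of (1.1) is needed for their range of constants to be defined and non-empty.

**Example 1:** (A Non-Mixture in Three Dimensions) Let $p=3$, $l(t)=t$, and
$$f(t)\propto(e^{-t}+e^{-2t})^{1/2}=e^{-t/2}\big(1+\tfrac12e^{-t}-\tfrac18e^{-2t}+\cdots\big).$$
This function is log-convex. The negative coefficient and the uniqueness of Laplace transforms show that it does not generate a scale mixture of normals. Since the sphere condition also fails, neither theorem of KMS covers the James–Stein estimator $(1-b/\|X\|^2)X$ here.

Theorem 3.1 shows that this estimator dominates $X$ for $0<b\le2/E_0[1/\|X\|^2]$. The range cannot be enlarged, because the risk difference at $\theta=0$ is $b^2E_0[1/\|X\|^2]-2b$.

## 4. Concluding Remarks

When $f$ and $l'$ are log-convex, both terms in the tangent bound (2.4) are controlled by the same ball average $M$, and one covariance inequality compares them. Under the finiteness and monotonicity conditions of KMS, this gives both of their shrinkage theorems over the full range of constants, including the endpoint. Their Remark 3.1 notes that the general theorem does not contain the normal-mixture theorem, in part because of dimension three. With balls in place of spheres, it does.

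## References

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* **6** 170–176.

Baranchik, A. J. (1970). A family of minimax estimators of the mean of a multivariate normal distribution. *Ann. Math. Statist.* **41** 642–645.

Berger, J. O. (1975). Minimax estimation of location vectors for a wide class of densities. *Ann. Statist.* **3** 1318–1328.

Brandwein, A. C., Ralescu, S. and Strawderman, W. E. (1993). Shrinkage estimators of the location parameter for certain spherically symmetric distributions. *Ann. Inst. Statist. Math.* **45** 551–565.

Brandwein, A. C. and Strawderman, W. E. (1978). Minimax estimation of location parameters for spherically symmetric unimodal distributions under quadratic loss. *Ann. Statist.* **6** 377–416.

Brandwein, A. C. and Strawderman, W. E. (1980). Minimax estimation of location parameters for spherically symmetric distributions with concave loss. *Ann. Statist.* **8** 279–284.

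Brandwein, A. C. and Strawderman, W. E. (1991). Generalizations of James–Stein estimators under spherical symmetry. *Ann. Statist.* **19** 1639–1650.

Brandwein, A. C. and Strawderman, W. E. (2012). Stein estimation for spherically symmetric distributions: recent developments. *Statist. Sci.* **27** 11–23.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications, Vol. II*, 2nd ed. Wiley, New York.

Girshick, M. A. and Savage, L. J. (1951). Bayes and minimax estimates for quadratic loss functions. In *Proc. Second Berkeley Sympos. Math. Statist. Probab.* 53–73. Univ. California Press, Berkeley.

Hobbad, L., Marchand, É. and Ouassou, I. (2021). On shrinkage estimation of a spherically symmetric distribution for balanced loss functions. arXiv:2102.13083.

Kiefer, J. (1957). Invariance, minimax sequential estimation, and continuous time processes. *Ann. Math. Statist.* **28** 573–601.

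Kubokawa, T., Marchand, É. and Strawderman, W. E. (2015). On improved shrinkage estimators for concave loss. *Statist. Probab. Lett.* **96** 241–246.

Marchand, É. and Strawderman, W. E. (2019). On shrinkage estimation for balanced loss functions. arXiv:1904.03171.

Strawderman, W. E. (1974). Minimax estimation of location parameters for certain spherically symmetric distributions. *J. Multivariate Anal.* **4** 255–264.
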